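# On the Convergence Time of Tsetlin Machines for the XOR Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tsetlin Machine (TM) with $m$ clauses and voting target $T$ is known to learn XOR almost surely when $m\ge 2T$. This article asks how many clauses it needs to learn XOR in finite *expected* time when its automata have unbounded depth. We represent each clause by a point in the plane and relate training to the exit of a random walk from a cone. For sufficiently large granularity $s$, and for every $s>1$ if $T=1$, training lasts longer than $t$ samples with probability $t^{-\theta+o(1)}$. The exponent $\theta$ depends only on the number of spare clauses, $m-2T$. Eigenvalue estimates then show that the expected training time is finite if and only if $m\ge 2T+2$. With $2N$-state automata and fewer than two spare clauses, the expected time grows at least as a positive power of $N$.

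## 1 Introduction

The Tsetlin Machine (TM) [1] learns conjunctive clauses by assigning a Tsetlin Automaton (TA) [2] to every literal of every clause. A target $T$ divides the clauses among the sub-patterns of a class: a sub-pattern that has collected $T$ votes stops generating feedback.

The convergence theory of TMs began with the IDENTITY and NOT operators [3]. Jiao, Zhang, Granmo and Abeyrathna [4] treated XOR, whose two sub-patterns compete for the clauses. They showed that two clauses with $T=1$ converge almost surely, and extended this to $T\le m/2$. Later work covers AND and OR [5], a simplified learner for conjunctions [6], and noisy and $k$-bit data [7]. These results concern an infinite time horizon. To our knowledge, neither the tail nor the mean of the convergence time has been determined, even for the two-clause machine.

There is a reason to expect slow convergence. A clause that casts the $T$-th vote for a sample blocks the very feedback that would reward it. The last vote for each sub-pattern must therefore be learnt without reward. We determine what this costs.

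**Paper Contributions.** For $T=1$, we identify the number of missed positive samples exactly with a hitting time of a random walk. For general $T$ and large $s$, we show that the tail exponent is that of the $T=1$ machine with $m-2T+2$ clauses. This exponent is below 1 for three clauses and above 1 for four. Thus the condition $T\le m/2$ of [4] becomes $T\le m/2-1$ when a finite mean is required.

The link between exit times from cones and Dirichlet eigenvalues is classical [8, 9, 10]. Our threshold resembles the capture problem of Bramson and Griffeath [11], in which four Brownian predators are needed for a finite mean capture time [12]. The cone and the eigenvalue estimate here are different.

**Paper Organization.** Section 2 fixes the model. Section 3 analyzes the convergence time, first for $T=1$ and then for all $T$. Section 4 concludes, and two appendices prove the estimates for cones.

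## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata (TA)

We number the $2N$ states of a TA by *levels* $-N,\dots,N-1$. The TA includes its literal if its level is at least 0. Updates that would leave this range are clipped. We also allow $N=\infty$, where there is no clipping.

### 2.2 Tsetlin Machines (TMs)

As in [4], all $m$ clauses have positive polarity. Clause $j$ has a TA with level $h_j(\ell)$ for each literal $\ell\in\{x_1,\neg x_1,x_2,\neg x_2\}$. It *fires* on an input if all its included literals are true, so an empty clause fires during training. The number of firing clauses is $f_\Sigma$.

### 2.3 The Training Process in the XOR Case

Let $s>1$, let $T\ge1$ be an integer, and let $m\ge2T$. Each step draws an independent input $(a,b)$ with probability $p_{ab}>0$ and labels it by XOR. Put $p=\min p_{ab}$. Each clause is independently selected for feedback with probability
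$$u_1=\frac{T-\min(T,f_\Sigma)}{2T}\quad\text{if }y=1,\qquad u_2=\frac{T+\min(T,f_\Sigma)}{2T}\quad\text{if }y=0 .$$
The feedback tables of [1, 4] are equivalent to the following rules for a selected clause.

- **Type I** ($y=1$). Each level is lowered by one with probability $1/s$, independently. We call this *noise*. If the clause fires, the levels of the true literals are also raised by one. We call this a *$+$push* on input $(1,0)$ and a *$-$push* on input $(0,1)$.
- **Type II** ($y=0$). If the clause fires, the levels of the false literals are raised by one.

All levels start at $-1$. This is one of the Exclude initializations allowed in [4]. A start at depth of order $N$ would trivially cost order $N$ steps. Only states reachable from our start are considered.

Let $\tau$ be the time of absorption. No clipping occurs before step $N$, so $\min(\tau,N)$ has the same law at depth $N$ as at infinite depth. Several results assume
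$$s\cdot\min(p_{00},p_{11})\ge p_{01}+p_{10}, \tag{1}$$
which reads $s\ge2$ for uniform inputs. Constants $c,C>0$ may depend on $m,T,s$ and the input distribution unless stated otherwise, but never on $N$.

## 3 Proof of the Convergence Rate for the XOR Operator

Subsection 3.1 represents clauses as points and collects the basic estimates. Subsection 3.2 treats $T=1$, and Subsection 3.3 treats the general machine.

### 3.1 Clauses as Points in the Plane

Define
$$U_j=h_j(x_1)-h_j(x_2),\quad V_j=h_j(\neg x_2)-h_j(\neg x_1),\quad Z_j=(U_j,V_j),\quad W_j=U_j-V_j .$$
Let $Q_+=\{U,V>0\}$, $Q_-=-Q_+$ and $Q_0=\{U<0<V\}$. Let $v_\pm$ be the number of clauses with $Z_j\in Q_\pm$, and let $\tau^*$ be the first time at which $v_+,v_-\ge T$. The *$\pm$depth* of clause $j$ is $\min(\pm U_j,\pm V_j)$.

Each clause has two *pairs*, $\{x_1,x_2\}$ and $\{\neg x_1,\neg x_2\}$. The *backlog* of a pair is $\max(0,-h)$, where $h$ is its larger level. Let $D$ be the total backlog. A state is *clean* if $D=0$, that is, if no clause fires on a negative sample.

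**Lemma 1.** *The following statements hold, as do their versions with the signs and the two sub-patterns exchanged.*

1. *A clause in $Q_+$ fires on $(1,0)$. In a clean state no other clause does, and each clause in $Q_+$ equals $x_1\wedge\neg x_2$.*
2. *Type II feedback does not move $Z_j$. Apart from clipping, a $+$push adds $(1,1)$, and noise adds a vector with a fixed law whose coordinates are independent, identically distributed and centred.*
3. *A clause can receive a $+$push only if at most $T-2$ other clauses lie in $Q_+$. A clause outside $Q_+$ cannot receive one in a clean state.*
4. *Only noise increases $D$, by at most $2m$ per step. If $D>0$, a Type II step reduces $D$ with probability at least $p/2$.*
5. *A state is absorbing if and only if it is clean and $v_+,v_-\ge T$.*

*Proof.* A push raises one member of each pair while the other member is excluded. Type II feedback raises both members of one pair, and only when both are excluded. By induction,
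$$\text{the smaller level of a pair is negative, unless both levels are }0. \tag{2}$$
Hence $Z_j\in Q_+$ forces $x_2$ and $\neg x_1$ to be excluded. Conversely, if these two are excluded in a clean state, then $x_1$ and $\neg x_2$ are included. This proves (1).

Statements (2) and (4) follow from the update rules and $u_2\ge1/2$. Statement (3) follows from statement (1), since a push requires $f_\Sigma\le T-1$. Finally, a state that is not clean can change by (4), and in a clean state Type I feedback is blocked exactly when $v_+,v_-\ge T$. ∎

A *cleaning* is a run of Type II steps, each reducing $D$, that ends in a clean state. It has probability at least $(p/2)^D$ and moves no point. By Eq. (2), we also have, for $N\ge2$:
$$\text{clipping alters a coordinate of }Z_j\text{ only if its modulus is at least }N-D,\text{ and then towards }0. \tag{3}$$
We use Eq. (3) only when $D<N$.

Let $K\ne\mathbb R^d$ be a finite union of closed convex cones with nonempty interiors, and let $\mu$ be the standard Gaussian measure. Define
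$$\theta(K)=\frac12\inf\left\{\frac{\int|\nabla f|^2\,d\mu}{\int f^2\,d\mu}:\ 0\ne f\in H^1(\mu),\ f=0\text{ a.e. on }K\right\}.$$
For $r\ge2$, put
$$K_r=\bigcup_{i\ne j}\{z\in(\mathbb R^2)^r: z_i\in\overline{Q_+},\ z_j\in\overline{Q_-}\},\qquad \theta_r=\theta(K_r).$$

**Lemma 2.** *Let $Y$ be a random walk from 0 with bounded, centred, i.i.d. steps whose covariance is a positive multiple of the identity. Let $\varepsilon>0$.*

*(i) We have $\theta(K)>0$. There is $\eta>0$ such that, for each fixed $A$, all large $a$, and $a\le b\le a^A$,*
$$P\big(\operatorname{dist}(Y(k),\mathbb R^d\setminus K)\le\eta\sqrt k\ \text{ for all }a\le k\le b\big)\le2(b/a)^{-\theta(K)+\varepsilon}.$$

*(ii) Let $d=2r$ and let $O\subset Q_0^r$ be a closed ball. There are $\eta>0$ and an integer $R>2$ with the following property for all large integers $x$ and all $z\in\sqrt x\,O$. With probability at least $2R^{-\theta_r-\varepsilon}$, the ball of radius $\eta\sqrt x$ about $z+Y(k)$ lies in $Q_0^r$ for $k\le x$, misses $K_r$ for $k\le(R-1)x$, and lies in $\sqrt{Rx}\,O$ for $k=(R-1)x$.*

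**Lemma 3.** *The sequence $\theta_r$ is nondecreasing, $(r-4)/3\le\theta_r<r/3$, and $\theta_4\ge1.04$. In particular, $\theta_3<1<\theta_4$.*

These two lemmas are proved in Appendices 1 and 2.

Draw the noise of each clause in advance, and let $Y_j(k)$ be the sum of the first $k$ noise vectors of clause $j$. The walks $Y_j$ are independent. Let $k_j(t)$ count the Type I updates of clause $j$ up to time $t$, and put $k(t)=k_1(t)$.

**Lemma 4.** *Assume Eq. (1), start from the initial state or a clean state, and put $L=\log^3n$. With probability $1-n^{-\omega(1)}$, uniformly in the start and in $N$, the following hold for every clause $j$ and all times $t$ and intervals $I$ before $\min(n^2,\tau^*)$.*

*(a) The noise received by $j$ during $I$ has norm at most $L\sqrt{|I|}$. Moreover, $|k_j(t)-k(t)|\le L\sqrt t$ and $|Y_j(k_j(t))-Y_j(k(t))|\le Lt^{1/4}$.*

*(b) We have $D\le L$. The interval $I$ contains at least $|I|/L-1$ clean times and at most $C_0|I|/s+L$ other times, where $C_0=32m/p$.*

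*(c) Let $c_1=p/(4T)$. If $I$ contains $g$ clean times, then $k$ grows by at least $c_1g-L$ during $I$. If $I$ contains $g$ clean times with $Z_j\in Q_\pm$ and $v_\pm\le T-1$, then $j$ receives at least $c_1g-L$ pushes of sign $\pm$.*

*Proof.* Part (a) follows from Azuma's inequality, since $k_j-k$ is a martingale. It holds from any start.

A positive backlog $q$ of the pair $\{x_1,x_2\}$ decreases with probability at least $p_{00}(T+1)/(2T)$. It increases with probability at most $(p_{01}+p_{10})/(2s)\le p_{00}/2$. The other pair is symmetric. For small $\beta>0$, the sum $F=\sum e^{\beta q}$ over all pairs therefore satisfies
$$E[F_{t+1}\mid\text{state at }t]\le(1-c)F_t+C .$$
Where $F$ is bounded, a cleaning has probability bounded below. By the geometric drift criterion [13], the time between clean states has a uniform exponential tail, and a clean state is reached in expected time $O(1+D)$. Thus, with the stated probability, all gaps between clean times are at most $\log^2n$ and $D=O(\log^2n)$.

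Next we use a standard consequence of Freedman's inequality [14]. With probability $1-n^{-\omega(1)}$, the number of adapted events occurring in any $I$ lies between half and twice the sum of their conditional probabilities, up to an additive $\log^2n$.

There are consequently at most $8m|I|/s+O(\log^2n)$ noise decrements in $I$, and the same bound holds for the number of reductions of $D$. Lemma 1(4) now gives (b). At each time counted in (c), the event in question has probability at least $p/(2T)$. This gives (c). ∎

### 3.2 The Simplest Structure: $T=1$

Call a step a *miss* if its sample is positive and $f_\Sigma=0$.

**Theorem 1.** *Let $T=1$, $m\ge2$ and $s>1$.*

*(a) Let $N=\infty$. Consider $m$ independent planar walks from 0, each of which adds a noise vector with probability $1/2$ per step. The total number of misses has the law of the first time at which these walks occupy both $Q_+$ and $Q_-$. This law does not depend on the input distribution, and $P(\tau>t)=t^{-\theta_m+o(1)}$.*

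*(b) Assume Eq. (1). As $N\to\infty$, we have $E\tau=N^{2-2\theta_m+o(1)}$ for $m=2,3$, and $E\tau=O(1)$ for $m\ge4$.*

*Proof.* (a) By Lemma 1(3), there are no pushes. The points therefore move only at misses, where $u_1=1/2$, and there they take a step of the stated walks. Once both quadrants are occupied, no miss is possible. Until then, a cleaning followed by a suitable positive sample produces a miss, so another miss occurs almost surely. This identifies the law of the number $M$ of misses.

Lemma 2(i), with $a=t^{\varepsilon}$ and $b=t$, bounds $P(M>t)$ from above. For the lower bound, move the walks into $\sqrt x\,O$ for a fixed large $x$ without entering $Q_\pm$, and iterate Lemma 2(ii). Together these give $P(M>t)=t^{-\theta_m+o(1)}$.

Each step before $\tau$ is a miss or a reduction of $D$ with probability at least $p/2$, and there are at most $2m(M+1)$ reductions. Hence, for large $t$,
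$$P(M>t)\le P(\tau>t)\le P(M>ct)+e^{-ct}.$$

(b) By Lemma 4 and Eq. (3), clipping occurs before time $N^{2-\varepsilon}$ with probability $N^{-\omega(1)}$. The tail in (a) therefore holds up to that time. It suffices to show that the expected absorption time from every state is at most $N^{2+o(1)}$. Summing the tail and applying Lemma 3 with $\varepsilon$ small then gives the claim.

A clean state is reached in expected time $O(N)$. All coordinates have modulus at most $N$, since no level exceeds 0. Restart the noise walks. By Donsker's theorem, with probability at least $c$, each coordinate of $Y_1$ and of $-Y_2$ rises by at least $2N$ over $[0,N^2]$ and falls by at most $N/2$ over any subinterval of $[0,3N^2]$.

Unless $\tau^*$ comes first, Lemma 4 shows that $k(t)=2N^2$ within $N^{2+o(1)}$ steps. At that time, a coordinate of $Z_1$ that was never clipped at the positive end is at least $-N+3N/2$. If it was so clipped, then arguing from its last such clipping shows that it is at least $N-L-1-N/2$. Thus $Z_1\in Q_+$, and likewise $Z_2\in Q_-$. Repeating this attempt gives the required bound. ∎

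### 3.3 Structures with a General Target $T$

Put $r=m-2T+2$. Let $d_\pm$ be the $T$-th largest $\pm$depth among the clauses. The analysis consists of three lemmas and a theorem. In Lemmas 6 and 7 we take $N=\infty$ and $T\ge2$.

**Lemma 5.** *Assume Eq. (1) and let $\varepsilon>0$. If $N$ is large or infinite, then $P(\tau>t)\ge c\,t^{-\theta_r-\varepsilon}$ for $1\le t\le N^{2-\varepsilon}$.*

**Lemma 6.** *Let $\varepsilon>0$ and let $s$ be sufficiently large. Start from a clean state in one of two situations:*

*(i) $v_+=T-1$, $J$ is the set of clauses in $Q_+$, and $\zeta=\tau^*$;*

*(ii) $v_+\le T-2$, $J=\{j\}$ with $Z_j\in Q_+\cup[-1,1]^2$, and $\zeta$ is the first time at which $v_+\ge T-1$.*

*For every $x\ge1$, with probability at least $c\,x^{-\varepsilon}$, within $Cx$ steps either $\zeta$ occurs or all clauses of $J$ simultaneously have $+$depth at least $x$. The same holds with the signs exchanged.*

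**Lemma 7.** *For sufficiently large $s$ there is $\delta>0$ such that $P(\tau^*>n^{1+\delta})\le n^{-\delta\theta_r+o(1)}$, uniformly over clean starting states in which $d_+$, $d_-$ and all $|W_j|$ are at most $\sqrt n\log^4n$.*

**Theorem 2.** *Let $m\ge2T$ and $r=m-2T+2$.*

*(a) There is $s_0$, depending on $m$, $T$ and the input distribution, such that for $s\ge s_0$ and $N=\infty$,*
$$P(\tau>t)=t^{-\theta_r+o(1)} .$$
*In particular, $E\tau<\infty$ if and only if $m\ge2T+2$.*

*(b) Assume only Eq. (1), and let $m\in\{2T,2T+1\}$. Then $E\tau=\infty$ for $N=\infty$. For finite $N\to\infty$, we have $E\tau\ge N^{2-2\theta_r-o(1)}$, where $2-2\theta_r>0$.*

The lemmas fit together as follows. Once $T-1$ clauses lie deep in each of $Q_+$ and $Q_-$, the other $r$ clauses receive no pushes and behave as in Theorem 1. Lemma 5 shows that this situation is cheap to maintain. Lemma 6 shows that a clause which can be pushed has a substantial chance of becoming deep. Lemma 7 uses this to divide a run into three phases, none of which has a tail exponent smaller than $\theta_r$.

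#### 3.3.1 Proof of Lemma 5

Divide the clauses into sets $J_+$ and $J_-$ of size $T-1$ and $r$ *free* clauses. Take $O,R,\eta$ from Lemma 2(ii) for the noise walk of the free clauses. Call a state *$x$-good* if it is clean, the clauses of $J_\pm$ have $\pm$depth at least $\min(x^{2/3},N/2)$, and the vector of free points lies in $\sqrt x\,O$.

For a fixed large $x_0$, an $x_0$-good state is reached with positive probability. Indeed, in a clean state with $v_+\le T-1$, the sample $(1,0)$ can select any single clause. It can move a clause outside $Q_+$ by any vector in $\{-1,0,1\}^2$, and a clause in $Q_+$ by $(1,1)$. Alternate such moves with cleanings, keeping the free clauses outside $Q_\pm$.

Now start from an $x$-good state with $x_0\le x=O(N^{2-\varepsilon})$. With probability at least $R^{-\theta_r-\varepsilon}$, the events of Lemma 2(ii) and of Lemma 4 with $n=x$ both hold. Stop at the first clean time with $k(t)\ge(R-1)x$, or at $\tau^*$ if that is earlier. This takes at most $x^{1+o(1)}$ steps, so the noise on every subinterval is at most $x^{1/2+o(1)}$.

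While $J_\pm$ lie in $Q_\pm$, Lemma 1(3) allows only $\pm$pushes on $J_\pm$ and no pushes on the free clauses. Hence $J_\pm$ stay in $Q_\pm$. A coordinate of theirs that is clipped keeps modulus above $N/2$ afterwards, by Eq. (3). The free clauses are never clipped and follow their noise. They avoid $K_r$, so $\tau^*$ does not occur.

During the first $x$ steps the free clauses lie in $Q_0$, so $v_+=v_-=T-1$. By Lemma 4, each clause of $J_\pm$ then receives $x^{1-o(1)}$ pushes. The final state is therefore $Rx$-good.

A succession of $i$ such blocks lasts at least $(R^i-1)x_0$ steps and has probability at least $cR^{-i(\theta_r+\varepsilon)}$. ∎

#### 3.3.2 Proof of Lemma 6

Say that the machine is at *stage $x$* if it is clean, the clauses of $J$ have $+$depth at least $x$, and, in situation (i), all other clauses lie outside $Q_+$. The single-clause moves used above reach any fixed stage, or $\zeta$, in bounded time with probability bounded below.

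Fix $R>1$, start at a large stage $x$, and put $M=\lceil3Rx/c_1\rceil$. Run until the first clean time with $k(t)\ge3M$. Assume the event of Lemma 4 with $n=x$, and suppose that $\zeta$ does not occur. For $s\ge2C_0$, the run takes at most $7M/c_1$ steps.

A clause in $Q_+$ receives $-$pushes only at times that are not clean. If $s\ge50C_0R/c_1^2$, there are at most $x/2+L$ such times. The noise is $o(x)$. Thus $J$ stays in $Q_+$, and each of its clauses loses less than $x$ through noise and $-$pushes.

By Donsker's theorem, all coordinates of all $Y_j(k)$ are negative for $M\le k\le4M$ with probability at least $2c_0$, where $c_0\in(0,1/2)$ depends only on $m$. In situation (i), the clauses outside $J$ receive no $+$pushes. On this event they therefore lie outside $Q_+$ from the time at which $k(t)=2M$ until the end of the run.

In both situations, then, $v_+\le T-1$ for at least $M$ consecutive steps. By Lemma 4, each clause of $J$ receives at least $c_1M/2-2L\ge Rx$ pushes of sign $+$. So stage $x$ leads to stage $Rx$, or to $\zeta$, with probability at least $c_0$.

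Choose $R=c_0^{-1/\varepsilon}$ and iterate. The durations form a geometric series. ∎

#### 3.3.3 Proof of Lemma 7

Let $\theta_{\min}>0$ be the smaller of the exponents of an orthant and a half-space in $\mathbb R^{2m}$. The latter is $1/2$. Put
$$\kappa=0.03\,\theta_{\min},\qquad \varepsilon=\kappa/12<0.01,\qquad \delta=\min\{0.01,\ \kappa/(2\theta_r)\},\qquad H=n^{1+\delta}.$$
We work on $\{\tau^*>H\}$ and consider only times up to $H$. We may discard events of probability $O(n^{-\kappa/2})$, and in particular we assume the event of Lemma 4. Take $s$ large enough for Eq. (1), for Lemma 6, and for $C_0/s\le c_1/2$. We need three preliminary facts.

*Depths.* For $t'\le t$,
$$d_\pm(t)\le\max(d_\pm(t'),0)+2+L\sqrt{t-t'} . \tag{4}$$
To see this, suppose $d_+(t)>0$ and take the $T$ clauses of largest $+$depth at time $t$. No $+$push occurs while all of them lie in $Q_+$. Go back to $t'$ or, if it is later, to the last entry of one of them into $Q_+$. At that moment one of them has $+$depth at most $\max(d_+(t'),2)$, and afterwards only noise can increase it.

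Only noise changes $W_j$. Consequently, at any time $t$, every clause other than the $T-1$ deepest on each side satisfies $|Z_j|\le n^{o(1)}\sqrt{n+t}$. We call these clauses *near*. There are at least $r$ of them.

*Cleanings.* Put $\lambda=(2/p)^{3/\varepsilon}$, and take $s\ge32m\lambda^{2m}/p$. A step increases $D$ with probability at most $4m/s$, so Lemma 1(4) gives
$$E[\lambda^{D_{t+1}}\mid\text{state at }t]\le(1-p/8)\lambda^{D_t}+2 .$$
Hence $E\lambda^{D_t}$ is bounded. Except with probability $O(1/n)$, we have $\lambda^{D_t}\le n^3$ throughout. From every visited state, a cleaning then takes $O(\log n)$ steps and has probability at least $n^{-\varepsilon}$.

*Recurrence.* Restart the noise walks at a stopping time, and apply Lemma 2(i) with $a=n^{0.74}$ and $b=n^{0.8}$. Together with Lemma 4, this gives the following, except with probability $O(n^{-\kappa})$.

> (R) During the next $n^{0.805}$ steps, the accumulated noise is at some moment below $-n^{0.365}$ in all $2m$ coordinates. It also displaces each $W_j$ by at least $n^{0.365}$ in each direction.

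**Step 1: forced pushes.** Let $I$ be an interval, and let $J$ consist of the $T-1$ clauses of largest $+$depth at its start. *If no clause outside $J$ receives a $+$push during $I$, then $v_-\le T-2$ at no more than $n^{0.55}$ times of $I$.* The same holds with the signs exchanged.

Say that $j\notin J$ *progresses* when a positive level $h_j(x_1)$ or $h_j(\neg x_2)$ decreases, or when $j$ receives a $-$push while outside $Q_-$. At the start of $I$ we have $U_j,V_j\le n^{0.51}$, and by Eq. (2) the same bound holds for these two levels. Without $+$pushes, their positive parts never increase. After $2n^{0.51}$ pushes of sign $-$, the clause stays in $Q_-$. So there are only $O(n^{0.51})$ progress events in $I$.

Whenever $v_-\le T-2$, some $j\notin J$ lies outside $Q_-$. Consider a cleaning followed by the sample $(0,1)$, with only $j$ selected and all four of its levels lowered. If this is not progress, then $j$ now fires on $(0,1)$ with $f_\Sigma=v_-+1\le T-1$, and one more such sample can push it.

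This attempt takes $O(\log n)$ steps and succeeds with probability at least $cn^{-\varepsilon}$. Except with probability $n^{-\omega(1)}$, $n^{0.55}$ opportunities would therefore produce more than $n^{0.53}$ progress events. A union bound over the start of $I$ completes the step.

**Step 2: locks.** Let $\sigma_\pm$ be the first time at which $T-1$ clauses have $\pm$depth at least $n^{0.6}$, capped at $H$. *These clauses stay in $Q_\pm$ until time $H$.* For example, while the $+$clauses stay in $Q_+$, Step 1 applies. They can receive $-$pushes only when $v_-\le T-2$, so they lose at most $n^{0.55}+L\sqrt H$ in depth.

Call a state *$+$critical* if one step can lead to $v_+=T-1$. Such a step has probability at least $c$. States with $v_+=T-1$ are $+$critical. So are states from which $v_+$ can jump across $T-1$, since $u_1<1$ allows any subset of the same clause updates to occur instead.

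From a $+$critical state, take such a step, clean, and apply Lemma 6(i). With probability at least $n^{-2\varepsilon}$, this reaches $\sigma_+$ or $\tau^*$ within $n^{0.61}$ steps. Start a new trial at the first $+$critical time after each failed trial. Except with probability $n^{-\omega(1)}$, the $+$critical times before $\sigma_+$ are then covered by $n^{3\varepsilon}$ intervals of length $n^{0.61}$. The same holds for the other sign.

Call a set of times *thin* if $O(n^{3\varepsilon})$ intervals of length $n^{0.61}$ cover it. By symmetry, assume $\sigma_-\le\sigma_+$. On a stretch without $\pm$critical times, $v_\pm$ is either always at least $T$ or always at most $T-2$. Step 1 bounds the length of a stretch with $v_+\ge T$ and $v_-\le T-2$, or the reverse. It also bounds a stretch with $v_+\le T-2$ after $\sigma_-$. The following sets are therefore thin:
$$A=\{t<\sigma_-:\max(v_+,v_-)\ge T-1\},\qquad B=\{\sigma_-\le t<\sigma_+:v_+\le T-1\}.$$

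**Step 3: before the first lock.** *There are $r$ clauses whose $W_j$ keep their signs until time $\sigma_--n^{0.9}$.*

Suppose that a clause reaches depth $n^{0.7}$ in either quadrant before $\sigma_-$. The intervals covering $A$ cost it $O(n^{0.64})$ in depth. On each remaining stretch, Lemma 1(3) and Lemma 4(b),(c) show that its adverse pushes exceed its favourable ones by at most $3L$. Noise costs at most $L\sqrt H$ in total. So its depth stays above $n^{0.7}/2$ until $\sigma_-$. By Eq. (4), at most $T-1$ clauses do this on each side. At least $r$ clauses remain. Let $j$ be one of them.

Let $t_1$ be the first time with $|W_j|\le1$, and let $t_{i+1}$ be the first such time after $t_i+n^{0.71}$. Since $W_j$ moves by at most 2 per step, every change of sign passes through such a time. In $n^{0.71}$ steps, $W_j$ moves by at most $n^{0.36}$. By (R), except with probability $O(n^{6\varepsilon-\kappa})=O(n^{-\kappa/2})$, we have $t_{i+1}-t_i\le n^{0.81}$ for all $i\le n^{6\varepsilon}$.

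At time $t_i$ we have $Z_j\in Q_+\cup Q_-\cup[-1,1]^2$. By a cleaning and Lemma 6(ii), with conditional probability at least $n^{-2\varepsilon}$, the interval $[t_i,t_i+n^{0.71}]$ contains a time at which $j$ has depth at least $n^{0.7}$ or $\max(v_+,v_-)\ge T-1$. Except with probability $n^{-\omega(1)}$, at least $n^{4\varepsilon}/3$ of these intervals do.

If $t_1<\sigma_--n^{0.9}$, all these intervals precede $\sigma_-$. By the choice of $j$, each successful one must then meet $A$. But $A$ meets only $O(n^{3\varepsilon})$ of them, a contradiction.

**Step 4: between the locks.** Let $\sigma'$ be the first time from $\sigma_-$ onwards with $v_+\le T-1$, capped at $H$. *Then $\sigma_+\le\sigma'+n^{0.9}$.*

Put $t_1=\sigma'$, and let $t_{i+1}$ be the first time after $t_i+n^{0.71}$ with $v_+\le T-1$. At time $t_i+n^{0.71}$, Eq. (4) gives $d_+\le n^{0.36}$. No $+$push occurs while $v_+\ge T$. Thus (R) again gives $t_{i+1}-t_i\le n^{0.81}$ for $i\le n^{6\varepsilon}$. The thin set $B$ cannot contain all these times, which proves the claim.

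**Step 5: the cost of the three phases.** We have found the following constraints.

- **Phase 0**, until $\sigma_--n^{0.9}$. Some $r$ of the $W_j$ keep their signs. Their noise is confined to an intersection of $r$ orthogonal half-spaces, which gives the exponent $r/2\ge\theta_r$.
- **Phase 1**, from $\sigma_-$ to $\sigma'$. Choose $r$ clauses that are near at $\sigma_-$. They receive no pushes, and none enters $Q_-$, since that would cause $\tau^*$.
- **Phase 2**, from $\sigma'+n^{0.9}$ to $H$. The $r$ unlocked clauses are near. They receive no pushes and do not occupy both $Q_+$ and $Q_-$.

In Phases 1 and 2, the vector of the $r$ chosen points lies in the closure of the complement of $K_r$.

Put $a_0=n$ and $a_3=H$. Obtain $a_1$ and $a_2$ by rounding $\max(n,\sigma_-)$ and $\max(n,\sigma')$ up to $n$ times a power of 2. Fix $\gamma>0$. If $a_in^\gamma\le k\le a_{i+1}n^{-\gamma}$, then the first time $t$ with $k(t)=k$ satisfies $k\le t\le Ck$, and so lies in Phase $i$. By Lemma 4(a), the chosen points at that time equal
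$$Y_j(k)-Y_j(a_i)+o(\sqrt k).$$
In Phase 0 this is asserted only for the components $W_j$.

There are $O(\log^2n)$ choices of $a_1$, $a_2$, the sets of clauses and the signs. For each fixed choice, the three constraints concern disjoint increments of the noise walks, so they are independent. By Lemma 2(i), their joint probability is at most
$$n^{O(\gamma)}\prod_{i=0}^{2}(a_{i+1}/a_i)^{-\theta_r}=n^{-\delta\theta_r+O(\gamma)} .$$
Since $\gamma$ is arbitrary, the lemma follows. ∎

#### 3.3.4 Proof of Theorem 2

Part (b) and the lower bound in (a) follow from Lemmas 3 and 5, using $E\tau\ge tP(\tau>t)$. For the upper bound, Theorem 1 allows us to assume $T\ge2$.

Fix an integer $g$ and put $n_i=t^{(1+\delta)^{-i}}$ for $0\le i\le g$. For $i\ge1$, let $t_i$ be the first clean time after $2n_i$. Apply Lemma 4 and Eq. (4) from the initial state. Except with probability $t^{-\omega(1)}$, on $\{\tau^*>2t\}$ we have $t_i\le3n_i$, and the state at $t_i$ satisfies the hypothesis of Lemma 7 with $n=n_i$.

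The intervals $[t_i,t_i+n_{i-1}]$ are disjoint for large $t$. The strong Markov property gives
$$P(\tau^*>2t)\le\prod_{i=1}^g n_i^{-\delta\theta_r+o(1)}+t^{-\omega(1)}=(t/n_g)^{-\theta_r+o(1)} .$$
Since $g$ is arbitrary, $P(\tau^*>t)\le t^{-\theta_r+o(1)}$.

After $\tau^*$, Type I feedback is blocked, and the backlog is at most $2m(\tau^*+1)$. By Lemma 1(4), $P(\tau>t)\le P(\tau^*>ct)+e^{-ct}$ for large $t$. Finally, Lemma 3 gives $\theta_r<1$ for $r\le3$ and $\theta_r>1$ for $r\ge4$. ∎

**Remark 1.** For uniform inputs, $s\ge2$ and $m=2T$, Theorem 2(b) gives $E\tau\ge N^{2/3}$ for all large $N$. This covers the parameters $m=2$, $T=1$, $s=10$ of [4] when the automata are made deep, even though every TA starts next to its decision boundary.

**Remark 2.** For $T\ge2$, the upper bound is proved only for large $s$ and $N=\infty$. For finite $N$, it describes the tail up to time $N$. Unlike Theorem 1(b), it does not bound the remaining part of the mean.

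## 4 Conclusions

The mechanism that allocates clauses in a TM also withholds reward from the last vote for each sub-pattern. For XOR, those last votes are found by diffusion, and with unbounded automata the convergence time has a power-law tail. For $T=1$ or large $s$, its exponent is $\theta_{m-2T+2}$, regardless of $s$ and of the input frequencies. In this regime, $2T$ clauses give almost sure convergence, while a finite expected convergence time takes exactly two more.

## Appendix 1: Proof of Lemma 2

We may rescale so that the covariance is the identity. For a Brownian motion $B$, the process $X(u)=e^{-u}B(e^{2u})$ is the stationary Ornstein–Uhlenbeck process with generator $\Delta-z\cdot\nabla$. The embedding $H^1(\mu)\subset L^2(\mu)$ is compact, so the Dirichlet spectrum on any nonempty open set $G$ is discrete. If $\lambda(G)$ is its least eigenvalue, the spectral theorem gives
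$$P\big(B(t)/\sqrt t\in G\text{ for all }a\le t\le b\big)\le(b/a)^{-\lambda(G)/2}. \tag{5}$$

Let $G=\mathbb R^d\setminus K$. Every $f\in H^1(\mu)$ that vanishes a.e. on $K$ belongs to $H^1_0(G,\mu)$. It suffices to check this for nonnegative $f$ of compact support. Choose an interior vector $w_l$ of each convex cone in $K$. Then $\min_lf(\cdot+\eta w_l)$ vanishes near $K$ and tends to $f$ in $H^1$ as $\eta\to0$. Hence $\lambda(G)=2\theta(K)$. This number is positive, since a minimizer exists and is not constant.

(i) Let $G_\eta$ be the $\eta$-neighbourhood of $G$. As $\eta\to0$, the normalized ground states of $G_\eta$ have a subsequential limit, weakly in $H^1(\mu)$ and strongly in $L^2(\mu)$. The limit vanishes a.e. on $K$. Thus $\lambda(G_\eta)\to2\theta(K)$.

By [15], for every $A'$ the walk can be coupled with $B$ so that $\max_{k\le b}|Y(k)-B(k)|=O(\log b)$, except with probability $b^{-A'}$. The same bound holds for the fluctuations of $B$ between consecutive integers. Applying Eq. (5) to $G_{2\eta}$ proves (i).

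(ii) Let $G$ be the complement of $K_r$, and put $\Omega_\pm=\mathbb R^2\setminus\overline{Q_\pm}$. The connected set $\Omega_+^r\cup\Omega_-^r$ is dense in $G$, so $G$ is connected and its normalized ground state $\phi$ is positive.

The transition density of $X$ killed outside $G$, taken with respect to $\mu$ and multiplied by $e^{2\theta_ru}$, converges to $\phi(z)\phi(z')$ locally uniformly as $u\to\infty$. Start $B$ at time 1 anywhere in $O$. With probability bounded below, it stays in $Q_0^r$ until time 2 and ends in $\sqrt2\,O$. With probability at least $cR^{-\theta_r}$, it then stays in $G$ until time $R$ and ends in the interior of $\sqrt R\,O$. Here $c$ is independent of large $R$.

Choose $R$ so that the product exceeds $4R^{-\theta_r-\varepsilon}$. The event is open in path space and $O$ is compact. Hence a small margin $\eta$ and Donsker's theorem give (ii), uniformly in $z$. ∎

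## Appendix 2: Proof of Lemma 3

Fixing the last point in a function that vanishes on $K_{r+1}$ gives a function that vanishes on $K_r$. Hence $\theta_{r+1}\ge\theta_r$.

The wedge $\Omega_+$ has angle $3\pi/2$. Separation of variables gives the Dirichlet eigenvalues $2k/3+2l$, for $k\ge1$ and $l\ge0$. The ground state is proportional to $\psi=|z|^{2/3}\cos(2\alpha/3)$, where $\alpha$ is the angle from the bisector of $Q_-$.

**Upper bound.** The function $\prod_j\psi(z_j)$, extended by zero, vanishes a.e. on $K_r$ and has Rayleigh quotient $2r/3$. It is not a minimizer, because it vanishes on $Q_+^r$, whereas the ground state is positive throughout the complement of $K_r$. Thus $\theta_r<r/3$.

**Planar inequalities.** Let $V_{a,b}$ equal $a$ on $Q_+\cup Q_-$ and $b$ elsewhere. We seek conditions under which
$$\int|\nabla f|^2d\mu\ge\int V_{a,b}f^2d\mu . \tag{6}$$
Suppose that a symmetry class has normalized ground state $\phi$ with eigenvalue $\lambda_0$, that its other eigenvalues are at least 2, and that $V=V_{a,b}<2$. On this class, the spectral theorem and the Cauchy–Schwarz inequality give
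$$\int|\nabla f|^2d\mu\ge2\|f\|^2-(2-\lambda_0)\langle f,\phi\rangle^2,\qquad \langle f,\phi\rangle^2\le\int(2-V)f^2d\mu\int\frac{\phi^2}{2-V}\,d\mu .$$
So Eq. (6) holds on the class if $(2-\lambda_0)\int\phi^2/(2-V)\,d\mu\le1$.

On the whole plane, split $f$ into even and odd parts. Both sides of Eq. (6) split accordingly. The even spectrum begins $0,2$, and the odd spectrum begins at 1. Thus Eq. (6) holds for all $f$ if
$$a,b\le1,\qquad\frac1{2-a}+\frac1{2-b}\le1 . \tag{7}$$

On the wedge, split $f$ by reflection in the diagonal. The symmetric spectrum begins $2/3,2$, and the antisymmetric spectrum begins at $4/3$. The proportion of $\int\psi^2d\mu$ carried by $Q_-$ is
$$w=\frac{4}{3\pi}\int_{-\pi/4}^{\pi/4}\cos^2\frac{2\alpha}3\,d\alpha=\frac13+\frac{\sqrt3}{2\pi}\in(0.608,\,0.609).$$
Thus Eq. (6) holds for all $f$ that vanish on $Q_+$, and by symmetry for all $f$ that vanish on $Q_-$, if
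$$a,b\le\frac43,\qquad\frac w{2-a}+\frac{1-w}{2-b}\le\frac34 . \tag{8}$$

**Lower bounds.** Choose $(a_0,b_0)$ satisfying Eq. (7), and $(a_k,b_k)$ satisfying Eq. (8) for $1\le k<r$. Let $f$ vanish on $K_r$. Fix all points except $z_j$, and suppose that $k$ of the fixed points lie in $Q_+\cup Q_-$. If $k\ge1$, then $f$, as a function of $z_j$, vanishes on $Q_+$ or on $Q_-$. In every case, Eq. (6) applies with $(a_k,b_k)$.

Integrate over the fixed points and sum over $j$. A configuration with $i$ points in $Q_+\cup Q_-$ receives total weight $i\,a_{i-1}+(r-i)\,b_i$, where a term with zero coefficient is omitted. Therefore
$$2\theta_r\ge\min_{0\le i\le r}\big(i\,a_{i-1}+(r-i)\,b_i\big). \tag{9}$$
Taking $a_0=-2$ and all other entries equal to $2/3$ gives $\theta_r\ge(r-4)/3$. For $r=4$, take the following values.

| $k$ | $a_k$ | $b_k$ | Sum in Eq. (7) for $k=0$, or in Eq. (8) for $k\ge1$ |
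|---|---|---|---|
| 0 | $-1.10$ | $0.52$ | $<0.9983$ |
| 1 | $0.12$ | $1.07$ | $<0.7455$ |
| 2 | $0.42$ | $0.92$ | $<0.7485$ |
| 3 | $0.52$ | $0.84$ | $<0.7495$ |

The five weights in Eq. (9) are $2.08$, $2.11$, $2.08$, $2.10$ and $2.08$. Hence $\theta_4\ge1.04$. ∎
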